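# A double-logarithmic barrier for explicit Mann-type rules for Lipschitz pseudo-contractions in 𝒞[0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

An explicit Mann-type rule for a self-mapping $T$ of a convex set is a sequence in which each term is a convex combination of the starting point and of values of $T$ at earlier terms. All points at which $T$ is evaluated count as terms. For nonexpansive mappings of bounded sets, such a rule can have residuals $O(1/n)$ in every Banach space. For Lipschitz pseudo-contractions the same is true of an implicit rule. We prove that in this larger class the explicit rules are strictly slower. For every $L>1$ we construct an $L$-Lipschitz pseudo-contraction of a bounded closed convex subset of $\mathcal C[0,1]$, with a fixed point, and a starting point from which every explicit Mann-type rule, adaptive or not, satisfies
$$\limsup_{n\to\infty}\ \frac{n(\log\log\log n)^4}{\log\log n}\,\|x_n-Tx_n\|>0 .$$
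The bound is sharp up to the triple logarithm: one explicit rule has residuals $O(\log\log n/n)$ on bounded closed convex sets in every Banach space.

**Keywords:** Pseudo-contraction; Banach space; Explicit rule; Rate of asymptotic regularity; Lower bound

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $\log$ is the natural logarithm. A mapping $T:C\to C$ is a *pseudo-contraction* if $A=I-T$ is accretive, that is,
$$\|x-y\|\le\|x-y+t(Ax-Ay)\|,\qquad x,y\in C,\ t>0. \tag{1}$$
By Kato's lemma [1], this means that $\langle Ax-Ay,j\rangle\ge0$ for some $j$ in the normalized duality set of $x-y$. If the zero can be replaced by $\lambda\|Ax-Ay\|^2$ for a fixed $\lambda>0$, then $T$ is a *strict pseudo-contraction* [2]. We call $\|x-Tx\|$ the *residual* of $x$.

**Example 1.1** Nonexpansive mappings and strict pseudo-contractions are Lipschitz pseudo-contractions.

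**Example 1.2** On the Euclidean plane, $T(a,b)=(a-b,a+b)$ is a Lipschitz pseudo-contraction. None of the mappings $(1-\theta)I+\theta T$, $\theta>0$, is nonexpansive.

Many fixed point methods are discretizations of $x'=-Ax$. Xu, Alghamdi and Shahzad [3] combined the implicit midpoint rule with a viscosity term, and Ke and Ma [4] generalized their scheme. Each step of these methods requires the solution of an equation. Marino, Scardamaglia and Zaccone [5] avoided this by using an explicit predictor. Khuangsatung and Sunthrayuth [6] carried the explicit rule over to families of strict pseudo-contractions in uniformly convex, $q$-uniformly smooth spaces. For one mapping $T$ their rule reads
$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(t_nx_n+(1-t_n)\bar x_{n+1}\big),\end{cases} \tag{2}$$
where $f$ is a contraction and $S_n=(1-\theta_n)I+\theta_nT$. Their assumptions make $S_n$ nonexpansive. We are interested in what explicit rules can do when this reduction is unavailable.

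Following Mann [7], we call a sequence $\{x_n\}_{n\ge0}$ an *explicit rule* if
$$x_n=\pi_{n,-1}x_0+\sum_{j=0}^{n-1}\pi_{nj}Tx_j,\qquad \pi_{nj}\ge0,\qquad\sum_{j=-1}^{n-1}\pi_{nj}=1. \tag{3}$$
The weights may depend on $T$ in any way. Predictors and inner iterates are listed as terms, so $n$ counts evaluations of $T$. The class contains the iterations of Krasnosel'skii–Mann, Halpern and Ishikawa, and rule (2) with $f$ constant and equal to the starting point. Convexity of the weights is what keeps the terms in $C$.

For nonexpansive mappings of bounded sets, the best order of the residual is known. Halpern's iteration gives $O(1/n)$ in every normed space [8], and no rule (3) has a better worst-case order [9]. For Lipschitz pseudo-contractions, the Krasnosel'skii–Mann iteration can fail even in the plane [10]. Chidume and Zegeye [11] found an explicit rule whose residuals tend to zero in every Banach space, and Körnlein and Kohlenbach [12] obtained polynomial rates for it. In Hilbert spaces, Diakonikolas [13] reached $O(\log n/n)$ by computing resolvents with an inner loop. For operators defined on a whole Hilbert space, Yoon and Ryu [14] removed the logarithm with an anchored extragradient step, whose weights are not convex. Halpern's iteration applied to an exact resolvent is an implicit rule, and it gives $O(1/n)$ in every Banach space.

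Two questions remain.

**Question 1** Can an explicit rule match the implicit rate $O(1/n)$ for Lipschitz pseudo-contractions in every Banach space?

**Question 2** If not, how large is the loss?

We show that the answer to Question 1 is negative for every Lipschitz constant $L>1$. One mapping defeats all explicit rules (Theorem 3.1). To calibrate this lower bound we also give an upper bound (Theorem 3.2). Together they show that the loss is a factor $(\log\log n)^{1+o(1)}$. We know of no earlier lower bound for all rules (3) that separates this class from the nonexpansive one.

The proof reads the weights in (3) as a Markov chain, in the spirit of the transport bounds of [9, 15]. A related reading of Runge–Kutta coefficients appears in [16]. Pseudo-contractions let us apply to this chain certain polynomials with a negative coefficient. They come from the distinction between phase-type densities and general positive densities with rational Laplace transform [17]. The resulting loss of positivity is akin to the contractivity barriers of Spijker [18]. The new points are that no explicit rule can make this loss smaller than roughly exponential in its work per unit of progress, and that the losses at different time scales add up.

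## 2 Preliminaries

We first record standard facts about resolvents.

**Lemma 2.1** *Let $T:C\to C$ be an $L$-Lipschitz pseudo-contraction, $L\ge1$. Let $x_0\in C$, $\mu\in[0,1]$, $T_\mu=(1-\mu)T+\mu x_0$ and $A_\mu=I-T_\mu$. For $t>0$ and $y\in C$, the equation $w+tA_\mu w=y$ has a unique solution $w=J_ty\in C$. The mapping $J_t$ is nonexpansive, and*
$$\|A_\mu J_ty\|=\frac{\|y-J_ty\|}{t}\le\frac{\|A_\mu y\|}{1+t\mu},\qquad \|A_\mu J_ty\|\le\|A_\mu J_ty'\|+\frac{2\|y-y'\|}{t}. \tag{4}$$

*Proof* By (1), $(1+t\mu)\|x-y\|\le\|x-y+t(A_\mu x-A_\mu y)\|$. This gives uniqueness, nonexpansiveness and (4). Put $h=1/(2L)$. For $t\le h$, the solution is the fixed point of the $\frac12$-contraction $w\mapsto(y+tT_\mu w)/(1+t)$. For $t>h$, it is the fixed point of the contraction $w\mapsto J_h(\frac hty+(1-\frac ht)w)$. □

For the rest of this section, fix $L>1$ and put $b=(L+1)/(L-1)$.

**Definition 2.2** A real polynomial $k(z)=\sum_{r=1}^Ra_rz^r$ with $k(1)=1$ is *admissible* if
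$$\sum_r|a_r|\frac{t^{r-1}}{(r-1)!}\le L\,\hat k(t)\quad\text{for all }t\ge0,\qquad\text{where }\ \hat k(t)=\sum_ra_r\frac{t^{r-1}}{(r-1)!}.$$

The monomials $z^r$, $r\ge1$, are admissible. So are
$$k_m(z)=\frac{\frac14z-z^2+\gamma_mz^{m+1}}{\gamma_m-\frac34},\qquad\gamma_m=m!\,(4b)^m,\quad m\ge2, \tag{5}$$
because $\frac14+(4bt)^m\ge bt$ for $t\ge0$.

Let $V(s_1,\dots,s_R)=(0,s_1,\dots,s_{R-1})$, $e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. For admissible $k$ and $t\ge0$, put $o_t(s)=\sum_ra_r(e^{tV}s)_r$. Then
$$o_t(e_1)=\hat k(t)\ge0,\qquad o_t(\mathbf 1)=\sum_ra_r\sum_{l<r}\frac{t^l}{l!}=e^t\int_t^\infty e^{-v}\hat k(v)\,dv>0 .$$
Define a norm on $\mathbb R^R$ by
$$|s|_k=\max\Big\{\|s\|_\infty,\ \sup_{t\ge0}\frac{|o_t(s)|}{o_t(\mathbf 1)}\Big\}.$$

**Lemma 2.3** *Let $k$ be admissible. Then:*

(i) *$|\sum_ra_rs_r|\le|s|_k$ and $\|s\|_\infty\le|s|_k\le L\|s\|_\infty$.*

(ii) *If $0<\alpha<1$ and $s=(1-\alpha)w+\alpha(Vs+\xi e_1)$, then $|s|_k\le\max\{|w|_k,|\xi|\}$.*

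*Proof* The first inequality is the case $t=0$ of the definition. The integral formula, applied to the coefficients $|a_r|$, gives $|o_t(s)|\le L\,o_t(\mathbf 1)\|s\|_\infty$. This proves (i).

In (ii), the bound for each $|s_r|$ follows by induction on $r$. Since $(I-\alpha V)^{-1}=\int_0^\infty e^{-v}e^{\alpha vV}dv$, we have
$$o_t(s)=\int_0^\infty e^{-v}\big[(1-\alpha)\,o_{t+\alpha v}(w)+\alpha\xi\,\hat k(t+\alpha v)\big]dv .$$
This identity also holds for $s=w=\mathbf 1$ and $\xi=1$. Comparing the two, and using $\hat k\ge0$, we get $|o_t(s)|\le\max\{|w|_k,|\xi|\}\,o_t(\mathbf 1)$. □

**Definition 2.4** A *descending chain* is a Markov chain $(X_r)$ on $\{-1,0,\dots,N\}$ in which $-1$ is absorbing and every other state moves to a strictly smaller state. Its transition matrix $P$ acts on functions from the left and on measures from the right. Given an initial law $\mu_0$, the probability of visiting $j\ge0$ is
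$$G(j)=\sum_{r\ge0}(\mu_0P^r)(j).$$
For an integer $S\ge2$, the *defect* of a set $U$ of nonnegative states is
$$\operatorname{def}(U)=\sum_{m=2}^S\ \sum_{j\ge0}G(j)\,\big(k_m(P)1_U\big)(j)^-,\qquad x^-=\max\{-x,0\}.$$

The next lemma is the place where explicitness is used. It says that a chain which passes through many nested sets using few states has a definite defect.

**Lemma 2.5** *Let $S\ge\max\{100,4b\}$ be an integer, and let $\mathcal I$ be a set of $M$ consecutive nonnegative states of a descending chain. Let $U_1\subset\dots\subset U_\ell\subset\mathcal I$, where $\ell\ge S$ and $\ell S\ge520M\log^3S$. Assume:*

(a) *$\mu_0(U_1)\ge\frac12$;*

(b) *$P^2(j,U_{c+1})\ge\frac12$ for $j\in U_c$ and $c<\ell$;*

(c) *$\sum_{c=1}^\ell\sum_{j\in U_c}\big(1-P(j,U_c)\big)\le M$.*

*Then $\sum_{c=1}^\ell\operatorname{def}(U_c)\ge\ell e^{-2S}$.*

*Proof* Put $\theta=10\log S$ and $q=\lceil\log_2S\rceil\le2\log S$. Let $y_t(c)$ be the probability that the chain visits some state $j\in U_c$ with $j\le t$. It is nondecreasing in $t$ and in $c$. For real $s\in[1,S]$, let
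$$t(c,s)=\min\{t:\ y_t(c)\ge e^{-s}\}.$$
By (a), $t(c,s)\in\mathcal I$, and $t(c,s)$ is nonincreasing in $c$. For $c\le\ell-q$, let
$$W(c,s)=\{j:\ t(c+q,s)<j\le t(c,s)\}\subset\mathcal I.$$
For fixed $s$, each state belongs to at most $q$ of these windows.

We measure sets of pairs $(c,s)$ by counting measure in $c\le\ell-q$ and Lebesgue measure in $s$. The total measure is $(\ell-q)(S-1)\ge\ell S/2$. Put $\chi(x)=1/x$ on $[1,S]$ and $\chi=0$ elsewhere, including at $-\infty$. We discard three kinds of pairs.

*First kind: $y_{t(c,s)}(c)<e^{2\theta-s}$.* Fix $c$ and $t$ with $y_t(c)>y_{t-1}(c)$. Then $t\in U_c$, and the increment is the probability that $t$ is the last state visited in $U_c$. Since $G(t)\le y_t(c)$,
$$1-\frac{y_{t-1}(c)}{y_t(c)}\le1-P(t,U_c).$$
The discarded values of $s$ with $t(c,s)=t$ have measure at most
$$\min\Big\{2\theta,\ \log\frac{y_t(c)}{y_{t-1}(c)}\Big\}\le4\theta\Big(1-\frac{y_{t-1}(c)}{y_t(c)}\Big).$$
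By (c), the pairs of this kind have measure at most $4\theta M$.

*Second kind: $|W(c,s)|>S^2$.* Since $\sum_c|W(c,s)|\le qM$, these pairs have measure at most $qM/S\le M$.

*Third kind: $\sum_{j\in W(c,s)}\chi(s+\log G(j))\ge1/(6\theta)$.* Since $\int\chi=\log S$, these pairs have measure at most $6\theta qM\log S$.

The discarded measure is at most $130M\log^3S\le\ell S/4$. Hence at least $\ell/4$ values of $c$ occur in a remaining pair. We claim that for each remaining pair,
$$\operatorname{def}(U_{c'})\ge e^{-S}\quad\text{for some }c'\in\{c+1,\dots,c+q\}. \tag{6}$$
This gives at least $\ell/(4q)\ge\ell e^{-S}$ distinct indices $c'$, and so proves the lemma.

Fix a remaining pair, and write $t=t(c,s)$ and $W=W(c,s)$. The numbers $r_a=s+\log y_t(c+a)$ satisfy
$$2\theta\le r_0\le r_1\le\dots\le r_q\le S.$$
Since $2^q\ge S$, there is $a<q$ with $r_{a+1}\le2r_a$. Put
$$r=r_a,\qquad y=y_t(c+a)=e^{r-s},\qquad U=U_{c+a+1},\qquad m=\lfloor r/\theta\rfloor\in[2,S].$$
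Call $j\in W$ *light* if $G(j)<e^{r/2-s}$, and *heavy* if $G(j)>e^{3r-s}$. Every other state of $W$ contributes at least $1/(3r)$ to the sum defining the third kind. So there are fewer than $r/(2\theta)\le m$ such states.

Let $\tau$ be the first time at which the chain is in $U_{c+a}$ at a state $\le t$. Let $\nu$ be the law of $X_\tau$ on $\{\tau<\infty\}$. It has mass $y$, and $\nu\le G$. On the event $\{\tau<\infty,\ X_{\tau+m+1}\in U\}$ there are two cases.

*Case 1: $X_{\tau+m+1}<t(c+q,s)$.* As $U\subset U_{c+q}$, this has probability less than $e^{-s}=ye^{-r}$.

*Case 2: $X_{\tau+m+1}\ge t(c+q,s)$.* Then $X_\tau,\dots,X_{\tau+m}$ are distinct states of $W$, so one of them is light or heavy. The probability of visiting a light state is at most $S^2e^{r/2-s}=yS^2e^{-r/2}$. For a heavy state $j$, let $p(j)$ be the probability of visiting $U$ after $j$. Then
$$G(j)p(j)\le y_t(c+a+1)\le e^{2r-s},$$
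so $p(j)\le e^{-r}$. Apply the strong Markov property at the first visit to a heavy state at or after time $\tau$. It shows that heavy states contribute at most $ye^{-r}$.

We have $\gamma_m\le S^{2m}$ and $e^{-r/2}\le S^{-5m}$. Therefore
$$\nu P^{m+1}1_U\le(S^2+2)e^{-r/2}y\le\frac{y}{8\gamma_m}.$$
Also $\nu P1_U\le y$, and $\nu P^21_U\ge y/2$ by (b). By (5),
$$\nu\,k_m(P)1_U\le-\frac{y}{8\gamma_m}\le-e^{-s}.$$
Since $\nu\le G$ and $s\le S$, this proves (6). □

## 3 Main results

For large $n$, put $\Lambda(n)=\log\log n/(\log\log\log n)^4$.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. For every $L>1$ there are a closed convex set $C\subset\mathcal C[0,1]$ of diameter at most $1$, an $L$-Lipschitz pseudo-contraction $T:C\to C$ with a fixed point, a point $x_0\in C$ and an integer $N_0$ such that every explicit rule (3) starting at $x_0$ satisfies*
$$\max_{0\le n\le N}\,(n+1)\|x_n-Tx_n\|\ge c\,\Lambda(N),\qquad N\ge N_0. \tag{7}$$
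*In particular, $\limsup_{n\to\infty}n\|x_n-Tx_n\|/\Lambda(n)\ge c$.*

*Proof* We may assume $L\le2$. We first work in a larger space, with a set of diameter at most $4$.

**Step 1. The mapping.** We define index sets $\Gamma_0\subset\Gamma_1\subset\cdots$ and norms $\|\cdot\|_n$ on $\ell_\infty(\Gamma_n)$, starting from $\Gamma_0=\emptyset$. A *block* of level $n+1$ is a triple $B=(f,a,k)$ in which

- $f:[0,2]^{\Gamma_n}\to[0,2]$ is $1$-Lipschitz for $\|\cdot\|_n$;
- $a\in[0,2]$;
- $k$ is an admissible polynomial.

We obtain $\Gamma_{n+1}$ from $\Gamma_n$ by adding $\deg k$ new coordinates for every such block. Write $x_B$ for these coordinates of $x$, and put
$$\|x\|_{n+1}=\max\Big\{\|x|_{\Gamma_n}\|_n,\ \sup_B|x_B|_k\Big\}.$$
Let $\Gamma=\bigcup_n\Gamma_n$, and give $\ell_\infty(\Gamma)$ the norm $\|x\|=\sup_n\|x|_{\Gamma_n}\|_n$. By Lemma 2.3(i), $\|x\|_\infty\le\|x\|\le L\|x\|_\infty$. On $C=[0,2]^\Gamma$, define
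$$(Tx)_B=Vx_B+f(x|_{\Gamma_n})\,e_1,\qquad(x_0)_B=a\mathbf 1$$
for each block $B=(f,a,k)$ of level $n+1$.

Then $T(C)\subset C$ and $\|Tx-Ty\|_\infty\le\|x-y\|$, so $T$ is $L$-Lipschitz. A fixed point $x^*$ is defined level by level by $x^*_B=f(x^*|_{\Gamma_n})\mathbf 1$.

To check (1), let $w=x-y+t(Ax-Ay)$ and $\alpha=t/(1+t)$. Then
$$x-y=(1-\alpha)w+\alpha(Tx-Ty).$$
Suppose $\|(x-y)|_{\Gamma_n}\|_n\le\|w\|$, which is trivial for $n=0$. In a block of level $n+1$, apply Lemma 2.3(ii) with $\xi=f(x|_{\Gamma_n})-f(y|_{\Gamma_n})$. It gives $|(x-y)_B|_k\le\|w\|$. By induction, $\|x-y\|\le\|w\|$.

**Step 2. Functions generated by a rule.** Fix an explicit rule and an integer $N$. Put $\varepsilon_j=\|x_j-Tx_j\|$. The weights $P(n,j)=\pi_{nj}$ define a descending chain on $\{-1,\dots,N\}$.

Let $\mathcal L$ be the set of real functions $u$ on $\{-1,\dots,N\}$ such that
$$|u(j)-u(l)|\le\|x_j-x_l\|\qquad\text{for }j,l\ge0.$$
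There is no condition on $u(-1)$. The set $\mathcal L$ is convex and is closed under finite pointwise maxima. We claim that if $u\in\mathcal L$ has oscillation at most $2$, then
$$k(P)u\in\mathcal L\quad\text{for every admissible }k, \tag{8}$$
$$\big(P^r|u-u(j)|\big)(j)\le r\varepsilon_j\quad\text{for all }j,r\ge0. \tag{9}$$

We may assume $0\le u\le2$. After multiplying $u$ by a factor less than $1$, which we let tend to $1$ at the end, its finitely many Lipschitz inequalities hold for some $\|\cdot\|_n$. McShane's extension, truncated to $[0,2]$, then gives a $1$-Lipschitz function $f$ with $f(x_j|_{\Gamma_n})=u(j)$ for $0\le j\le N$.

Consider the block $B=(f,u(-1),k)$. By (3) and induction on $r$, the $r$th coordinate of $(x_j)_B$ is $(P^ru)(j)$. So Lemma 2.3(i) gives (8). The first coordinate of $(Tx_j-x_j)_B$ is $u(j)-(Pu)(j)$, so
$$|u(j)-(Pu)(j)|\le\varepsilon_j.$$
By (8), this inequality applies to each of the functions $P^l|u-u(j)|$, $l<r$. Summing gives (9).

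**Step 3. A base point.** Let
$$K=\max\Big\{1,\ \max_{n\le N}(n+1)\varepsilon_n\Big\},\qquad Q=8K\log(4K).$$
Let $S$ be the least integer with $S\ge\max\{100,4b\}$ and $S\ge40000\,Q\log^3S$. We shall prove that
$$N\le\exp(e^{6S}). \tag{10}$$
We may assume $N+1\ge2K$.

Put $n_0=\lfloor(N+1)/(2K)\rfloor$ and $v=P^{n_0}1_{\{0,\dots,N\}}$. By (8) and (9), $v\in\mathcal L$ and $v(N)\ge\frac12$. Since the chain descends, $v(j)=0$ for $j<n_0$.

Put $\beta=1/(4\log4K)$, and let $i$ maximize $v(j)-\beta\log(j+1)$ over $n_0-1\le j\le N$. As $(N+1)/n_0\le4K$, we have $v(i)\ge\frac14$. Hence $i\ge n_0$. Moreover,
$$v(i)-v(j)\ge\beta\,\frac{i-j}{i+1},\qquad0\le j\le i.$$
For $j\ge n_0-1$ this follows from maximality, and for smaller $j$ it follows from $v(i)\ge\frac14\ge\beta$.

From now on we restrict the chain and $\mathcal L$ to $\{-1,\dots,i\}$. Put
$$\sigma=\frac{\beta}{i+1},\qquad\varepsilon=\frac{2K}{i+1}=Q\sigma,\qquad\rho(j)=\min\{1,\|x_i-x_j\|\},\qquad\rho(-1)=1.$$
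Then $\rho\in\mathcal L$, and
$$\rho(j)\ge\sigma(i-j)\ \text{ for all }j,\qquad\varepsilon_j\le\varepsilon\ \text{ whenever }j+1\ge\tfrac12(i+1). \tag{11}$$

Define $d(l)=(P^l\rho)(i)$. By (9), $0\le d(l)\le l\varepsilon$. If $w\in\mathcal L$ has oscillation at most $1+\eta$, where $\eta\ge0$, then $|w(j)-w(i)|\le(1+\eta)\rho(j)$ for all $j$. Hence
$$|w(i)-(P^Mw)(i)|\le(1+\eta)\,d(M). \tag{12}$$
Taking $w=P^l\rho$ shows that $d$ is subadditive.

**Step 4. Strict subadditivity.** Put $\delta=e^{-4S}$. We show that if $M$ is an integer with $M\ge1/\delta$ and $\varepsilon M\le\delta$, then
$$d(l+M)\le d(l)+d(M)-4\delta\varepsilon M\qquad\text{for some }0\le l<2M. \tag{13}$$

Let $\mathcal I=\{i-M+1,\dots,i\}$. By (11), $\varepsilon_j\le\varepsilon$ on $\mathcal I$. Put
$$R=S+1,\qquad\bar P=\frac1R\sum_{r=1}^RP^r,\qquad H=\Big\lfloor\frac{M}{16RQ}\Big\rfloor .$$
Then $H\ge M/(32RQ)$ and $RH\varepsilon\le\sigma M/16$. We construct functions $u_0=-\rho,\ u_1,\dots,u_H\in\mathcal L$ such that
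$$u_{p+1}=\bar Pu_p+g_p,\qquad0\le g_p\le\varepsilon,\qquad g_p=0\text{ outside }\mathcal I. \tag{14}$$
These relations imply $-\bar P^p\rho\le u_p\le p\varepsilon$. In particular, $u_p$ has oscillation at most $1+H\varepsilon\le2$.

Suppose $u_p$ has been constructed, with $p<H$. Put
$$\varphi=u_p-\rho,\qquad\Xi=\big[-\tfrac34\sigma M,-\tfrac12\sigma M\big],\qquad U(\xi)=\{\varphi>\xi\}.$$
Outside $\mathcal I$ we have $\varphi\le H\varepsilon-\sigma M<-\frac34\sigma M$. So $U(\xi)\subset\mathcal I$ for $\xi\in\Xi$. By (9),
$$\big(P^r|\varphi-\varphi(j)|\big)(j)\le2r\varepsilon,\qquad j\in\mathcal I. \tag{15}$$
For $2\le m\le S$, define
$$\omega_m(j)=\int_\Xi\big(k_m(P)1_{U(\xi)}\big)(j)^-\,d\xi .$$
This function vanishes outside $\mathcal I$, since the chain descends. For $j\in\mathcal I$, start the chain at $j$. Then (5) and (15) give
$$\omega_m(j)\le\frac{\mathbb E|\varphi(X_2)-\varphi(X_{m+1})|}{\gamma_m-\frac34}\le\frac{2(m+3)\varepsilon}{\gamma_m-\frac34}\le\varepsilon .$$

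We claim that $k_m(P)u_p+\omega_m\in\mathcal L$. For a measurable set $\Theta\subset\Xi$, put
$$u_\Theta=u_p-\int_\Theta1_{U(\xi)}\,d\xi=u_p-\psi(u_p-\rho),\qquad\psi(x)=|\Theta\cap(-\infty,x)|.$$
The function $(x,x')\mapsto x-\psi(x-x')$ is nondecreasing in both variables and commutes with adding a constant to both. It is therefore $1$-Lipschitz for the maximum norm, and $u_\Theta\in\mathcal L$. The oscillation of $u_\Theta$ is at most $1+H\varepsilon+|\Xi|\le2$. By (8), $k_m(P)u_\Theta\in\mathcal L$.

For each $j$, the largest value of $(k_m(P)u_\Theta)(j)$ is $(k_m(P)u_p)(j)+\omega_m(j)$. It is attained when $\Theta$ is the set of $\xi$ with $(k_m(P)1_{U(\xi)})(j)<0$. Taking the pointwise maximum over these finitely many sets proves the claim.

Put $\kappa=1/(2SR)$ and $g_p=\kappa\sum_{m=2}^S\omega_m$. Then
$$\bar Pu_p+g_p=\kappa\sum_{m=2}^S\big(k_m(P)u_p+\omega_m\big)+\Big(\bar P-\kappa\sum_{m=2}^Sk_m(P)\Big)u_p .$$
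All coefficients of $k_m$ are at most $2$, so the last polynomial in $P$ has nonnegative coefficients. The right side is thus a convex combination of members of $\mathcal L$. This establishes (14).

Next we bound $g_p$ from below by means of Lemma 2.5. Let $\mu_0=\delta_i\bar P^{H-1-p}$, where $\delta_i$ is the unit mass at $i$, and let $G$ be the corresponding visiting probability. Put $\ell=\lfloor M/(32Q)\rfloor$. For $\vartheta\in[0,1]$, put
$$U_c=U\big(-\tfrac12\sigma M-8\varepsilon(c-1+\vartheta)\big),\qquad1\le c\le\ell .$$
All these levels lie in $\Xi$. We have $\ell\ge S$ and $M\le64Q\ell$, so $\ell S\ge520M\log^3S$. We check the three hypotheses.

(a) The function $H\varepsilon-\varphi$ is nonnegative. Its $\mu_0$-mean is at most
$$H\varepsilon+(\bar P^{H-1}\rho)(i)+(\bar P^{H-1-p}\rho)(i)\le3RH\varepsilon\le\tfrac3{16}\sigma M.$$
Markov's inequality gives $\mu_0(U_1)\ge\frac58$.

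(b) This follows from (15) with $r=2$ and Markov's inequality.

(c) By (15) with $r=1$, the average over $\vartheta$ of the sum in (c) is at most $2\varepsilon M/(8\varepsilon)$. So (c) holds for a set of $\vartheta$ of measure at least $\frac12$.

Integrating the conclusion of Lemma 2.5 over these $\vartheta$, we obtain
$$\sum_{j}G(j)g_p(j)=\kappa\int_\Xi\operatorname{def}(U(\xi))\,d\xi\ge4\kappa\varepsilon\ell e^{-2S}\ge\frac{\kappa\varepsilon Me^{-2S}}{16Q}. \tag{16}$$

Now let $\mu=\frac1M\sum_{l<M}\delta_iP^l$. By (14),
$$\mu(I-P^M)u_H=-\mu\bar P^H(I-P^M)\rho+\sum_{p<H}\mu\bar P^{H-1-p}(I-P^M)g_p. \tag{17}$$
The left side is at most $(1+H\varepsilon)d(M)\le d(M)+(\varepsilon M)^2$, by (12) applied to the functions $P^lu_H$. The first term on the right is an average of the numbers $d(l+M)-d(l)$ with $l<M+RH\le2M$.

After $M$ steps the chain has left $\mathcal I$, so $P^Mg_p=0$. Hence the $p$th summand in (17) equals $\frac1M\sum_jG(j)g_p(j)$. By (16), the sum over $p$ is at least
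$$\frac{H\kappa\varepsilon e^{-2S}}{16Q}\ge\frac{\varepsilon Me^{-2S}}{1024\,SR^2Q^2}\ge\varepsilon Me^{-3S},$$
since $Q\le S$ and $S\ge100$. As $(\varepsilon M)^2\le\delta\varepsilon M$ and $e^{-3S}\ge5\delta$, this proves (13).

**Step 5. Summing over scales.** Let $J=\lceil1/\delta\rceil$. Suppose $M_0\ge1$ and $\varepsilon JM_0\le\delta$. Apply (13) with $M=JM_0$, and put $M_1=l+M\le3JM_0$. By subadditivity,
$$d(M)\le M\frac{d(M_0)}{M_0},\qquad d(l)\le l\,\frac{d(M_0)}{M_0}+\varepsilon M_0 .$$
Since $M_0\le\delta M$ and $M_1\le3M$, it follows that
$$\frac{d(M_1)}{M_1}\le\frac{d(M_0)}{M_0}-\delta\varepsilon .$$

Start with $M_0=1$, where $d(1)\le\varepsilon$. Since $d\ge0$, this step cannot be performed $J+1$ times. Therefore $\varepsilon J(3J)^J>\delta$, which gives $1/\varepsilon\le\exp(e^{5S})$. Also $N+1<2K(i+1)=4K^2/\varepsilon$. This proves (10).

By its definition, $S\le\max\{\lceil4b\rceil,\ c_1K\log^4(4K)\}$ for an absolute constant $c_1$. So for all $N$ beyond a threshold depending only on $L$, inequality (10) gives
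$$K\log^4(4K)\ge\frac{\log\log N}{6c_1}.$$
This yields (7). The assertion about the upper limit follows because $\Lambda$ is eventually increasing and unbounded.

Finally, replace $C$ by its smallest closed convex $T$-invariant subset containing $x_0$ and $x^*$. This set contains every explicit rule, and it is separable because $T$ is continuous. By the Banach–Mazur theorem, its closed span embeds linearly and isometrically in $\mathcal C[0,1]$. Rescaling by $\frac14$ completes the proof. □

The next result shows that little room is left. It uses inner loops for resolvents, as in [13]. Its occasional long steps follow a dyadic pattern resembling that of [19].

**Theorem 3.2** *For every $L\ge1$ there are a constant $c_L$ and weights $\pi_{nj}$, depending only on $L$, with the following property. If $C$ is a closed convex set of diameter $D<\infty$ in a Banach space, $T:C\to C$ is an $L$-Lipschitz pseudo-contraction and $x_0\in C$, then the rule (3) satisfies*
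$$\|x_n-Tx_n\|\le c_LD\,\frac{\log\log n}{n},\qquad n\ge16 .$$

*Proof* We use the notation of Lemma 2.1, with $h=1/(2L)$. Thus $hA_\mu$ is $1$-Lipschitz.

**Step 1. Approximating a resolvent.** Suppose $\|A_\mu y\|\le r$, and let $0<\eta\le\frac12$. We approximate $J_ty$, for $t\ge h$, within $\eta hr$.

For $t=h$, iterate $w\mapsto(y+hT_\mu w)/(1+h)$ from $y$. After $q$ steps the error is at most $2^{-q}hr$. All iterates lie within $2hr$ of $y$, so they satisfy $\|A_\mu w\|\le3r$.

For $t>h$, put $\alpha=h/t$ and consider
$$w_0=y,\qquad z_l=\alpha y+(1-\alpha)w_l,\qquad w_{l+1}=J_hz_l .$$
Then $\|w_l-J_ty\|\le(1-\alpha)^ltr$. Also $\|w_{l+1}-w_l\|\le hr$ and $\|z_l-w_l\|\le2hr$. Hence $\|z_l-w_{l+1}\|\le3hr$ and $\|A_\mu z_l\|\le6r$.

Replace each evaluation of $J_h$ by $q$ steps of the first iteration, where $q$ is least with $2^{-q}\le\alpha\eta/14$. We claim that the computed $w_l$ stay within $\eta hr/2$ of the exact ones. Indeed, under this hypothesis the computed $z_l$ satisfies $\|A_\mu z_l\|\le7r$. The new error is then at most $\alpha\eta hr/2$, and the old error is multiplied by $1-\alpha$.

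The required accuracy is thus reached with $O\big(\frac th\log^2\frac{t}{h\eta}\big)$ evaluations of $T$. At all evaluation points, $\|A_\mu w\|\le21r$.

**Step 2. One phase.** Let $N=2^p$ with $Nh\mu\ge7$, and suppose $\|A_\mu y_0\|\le r_0$. Put $\theta=p^{-3}$ and $\eta=p^{-4}/48$. Let $2^{v(n)}$ be the largest power of $2$ dividing $n$, and put
$$t_n=h\max\{1,\theta2^{v(n)}\}.$$
For $1\le n\le N$, let $y_n$ be the approximation of $J_{t_n}y_{n-1}$ from Step 1, with $r=2r_0$. We show by induction that
$$\|A_\mu y_n\|\le(1+h\mu)^{-n}r_0+\frac{s(n)}{8p}r_0, \tag{18}$$
where $s(n)\le p$ is the number of ones in the binary expansion of $n$. In particular, $\|A_\mu y_n\|\le r$, so Step 1 remains applicable.

Put $n'=n-2^{v(n)}$. Let $y'_l$, $n'\le l\le n$, be obtained from $y'_{n'}=y_{n'}$ by applying the exact resolvents. Then
$$\|y_{n-1}-y'_{n-1}\|\le2^{v(n)}\eta hr,\qquad\|A_\mu y'_n\|\le(1+h\mu)^{n'-n}\|A_\mu y_{n'}\|.$$
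By the second inequality in (4),
$$\|A_\mu y_n\|\le\|A_\mu y'_n\|+\frac{2\eta r}{\theta}+\eta r\le\|A_\mu y_n'\|+\frac{r_0}{8p}.$$
Since $s(n)=s(n')+1$, (18) follows. It gives $\|A_\mu y_N\|\le r_0/4$.

A step with $t_n=h$ costs $O(\log p)$ evaluations. Over the other steps, the sum of $t_n/h$ is at most $(p+1)\theta N$, so they cost $O(p^3\theta N)=O(N)$ in total. The phase therefore costs $O(N\log p)$ evaluations.

**Step 3. All phases.** For $k=0,1,\dots$, run a phase with
$$\mu=2^{-k},\qquad r_0=4\mu D,\qquad p=k+\lceil\log_2(7/h)\rceil.$$
The first phase starts at $x_0$, where $A_1x_0=0$. Each later phase starts at the output of the preceding one. This is allowed because $\|A_{\mu/2}y_N\|\le\mu D+\mu D/2\le4(\mu/2)D$.

List all evaluation points in order. They form a rule (3) whose weights depend only on $L$. In phase $k$ their residuals for $T$ are at most $169\cdot2^{-k}D$. That phase has at least $2^k$ evaluations, and it ends after $O_L(2^k\log(k+2))$ evaluations in total. The theorem follows. □

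**Corollary 3.3** *Let $L>1$ and $a\in\mathbb R$. The following holds if and only if $a\ge1$: for every $L$-Lipschitz pseudo-contraction of a bounded closed convex subset of a Banach space and every starting point, some explicit rule has residuals $O((\log\log n)^a/n)$.*

## 4 Application

### 4.1 Viscosity explicit rules and rules with finitely many stages

Theorem 3.1 concerns all evaluation points. For the usual multistage methods it also applies to the main iterates alone.

**Theorem 4.1** *Let $C$, $T$ and $x_0$ be as in Theorem 3.1, and fix $s\ge1$. Suppose that step $n$ of a method evaluates $T$ at the points*
$$y_{n,0}=x_n,\qquad y_{n,r}\in\operatorname{conv}\{x_n,Ty_{n,0},\dots,Ty_{n,r-1}\},\quad1\le r<s.$$
*Suppose that $x_{n+1}$ is a convex combination of $x_0$ and the values of $T$ computed so far. Then*
$$\limsup_{n\to\infty}\frac{n\|x_n-Tx_n\|}{\Lambda(n)}>0 .$$
*In particular, this holds for rule (2), started at $x_0$ with $f\equiv x_0$, for every choice of its parameters in $[0,1]$.*

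*Proof* We have
$$\|y_{n,r}-x_n\|\le\|x_n-Tx_n\|+L\max_{r'<r}\|y_{n,r'}-x_n\|.$$
Hence the residual of $y_{n,r}$ is at most a constant, depending on $L$ and $s$, times that of $x_n$. The points $y_{n,r}$, listed in order, form an explicit rule, and Theorem 3.1 applies. Rule (2) is a case with $s=2$. □

### 4.2 Implicit rules and zeros of accretive operators

The barrier disappears if one equation with a fixed step size may be solved at each step. The following is the estimate of Sabach and Shtern [8], applied to the resolvent $J_1$ of the accretive operator $I-T$.

**Proposition 4.2** *Let $T$ be a Lipschitz pseudo-contraction of a closed convex set $C$ of diameter $D<\infty$, and let $y_0\in C$. The implicit rule*
$$x_n=\tfrac12y_n+\tfrac12Tx_n,\qquad y_{n+1}=\tfrac{2}{n+3}\,y_0+\tfrac{n+1}{n+3}\,x_n$$
*satisfies $\|x_n-Tx_n\|\le4D/(n+3)$.*

*Proof* Here $x_n=J_1y_n$, with $\mu=0$. Put $b_n=(n+1)(n+2)\|y_n-y_{n-1}\|$. Then $b_1\le2D$, and nonexpansiveness of $J_1$ gives $b_{n+1}\le b_n+2D$. Therefore
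$$\|x_n-Tx_n\|=\|y_n-x_n\|\le\|y_n-y_{n+1}\|+\frac{2D}{n+3}\le\frac{4D}{n+3}.\qquad\square$$

### 4.3 Strict pseudo-contractions

**Corollary 4.3** *Fix $L>1$ and weights $\pi_{nj}$. For the set $C$ and the point $x_0$ of Theorem 3.1, there is no constant $K$ such that the rule (3) satisfies $\|x_n-Tx_n\|\le K/(n+1)$ for all $n$ and all $L$-Lipschitz strict pseudo-contractions $T:C\to C$.*

*Proof* Let $T$ be the mapping of Theorem 3.1. For $0<\mu\le1$, the mapping $T_\mu$ is $L$-Lipschitz, and it is a strict pseudo-contraction with $\lambda=\mu/(1+L)^2$. For fixed $n$, the $n$th term and its residual are continuous in $\mu\in[0,1]$. Letting $\mu\to0$ would give the same bound for $T$, contrary to (7). □

## 5 Numerical examples

A single block already shows the mechanism.

**Example 5.1** The polynomial $k(z)=(z-2z^2+8z^3)/7$ is admissible for $L=3$, since
$$3(1-2t+4t^2)-(1+2t+4t^2)=2(1-2t)^2.$$
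By Lemma 2.3, $T(s)=(1,s_1,s_2)$ is a $3$-Lipschitz pseudo-contraction of $[0,1]^3$ for the norm $|\cdot|_k$. Its fixed point is $\mathbf 1$.

Let $x_0=0$. We solve the implicit step $x=\frac14x_0+\frac34Tx$ by the inner iteration $x_{n+1}=\frac14x_0+\frac34Tx_n$. Table 1 gives the exact values.

**Table 1** The inner iterates and the functional $o_0(s)=(s_1-2s_2+8s_3)/7$

| $n$ | $x_n$ | $o_0(x_n)$ |
|---|---|---|
| $0$ | $(0,0,0)$ | $0$ |
| $1$ | $(3/4,\ 0,\ 0)$ | $3/28$ |
| $2$ | $(3/4,\ 9/16,\ 0)$ | $-3/56$ |
| $\ge3$ | $(3/4,\ 9/16,\ 27/64)$ | $3/7$ |

The exact implicit step cannot increase the distance to $\mathbf 1$. The inner iterate $x_2$ does increase it:
$$|\mathbf 1-x_2|_k\ge\tfrac{59}{56}>1=|\mathbf 1-x_0|_k.$$
After $q\ge2$ inner iterations, the associated chain visits the state $2$ with probability $(3/4)^{q-2}$. The weighted negative part is therefore $\frac3{56}(3/4)^{q-2}$. It decreases geometrically in $q$ but never vanishes. Lemma 2.5 gives a comparable lower bound for arbitrary weights.

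## 6 Conclusion

For Lipschitz pseudo-contractions in general Banach spaces, explicit Mann-type rules are slower than implicit ones by an unbounded factor. We end with four remarks on the scope of this result.

1. The order $1/n$, valid for $L=1$, is lost for every $L>1$. The best order valid at all evaluation points is $(\log\log n)^{1+o(1)}/n$. We have not closed the gap of $(\log\log\log n)^4$ between Theorems 3.1 and 3.2.
2. The lower bound holds for one mapping and one starting point. It therefore covers line searches, restarts and every other adaptive choice of the convex weights.
3. We do not treat negative weights or projections. Outside the setting of Theorem 4.1, we also do not exclude a method whose selected outputs have residuals $O(1/n)$ while its auxiliary points have larger ones.
4. The construction uses a nonsmooth norm. It gives no lower bound beyond $1/n$ in a fixed uniformly smooth space or for a fixed strictness constant, and so it is consistent with the results of [6].

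## References

1. Kato, T.: Nonlinear semigroups and evolution equations. J. Math. Soc. Jpn. **19**, 508–520 (1967)
2. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
3. Xu, H.-K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
4. Ke, Y., Ma, C.: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
5. Marino, G., Scardamaglia, B., Zaccone, R.: A general viscosity explicit midpoint rule for quasi-nonexpansive mappings. J. Nonlinear Convex Anal. **18**, 137–148 (2017)
6. Khuangsatung, W., Sunthrayuth, P.: The generalized viscosity explicit rules for a family of strictly pseudo-contractive mappings in a $q$-uniformly smooth Banach space. J. Inequal. Appl. (2018)
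7. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
8. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
9. Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
10. Chidume, C.E., Mutangadura, S.A.: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359–2363 (2001)
11. Chidume, C.E., Zegeye, H.: Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. Proc. Am. Math. Soc. **132**, 831–840 (2004)
12. Körnlein, D., Kohlenbach, U.: Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces. Nonlinear Anal. **74**, 5253–5267 (2011)
13. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Proc. Conference on Learning Theory (2020)
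14. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. International Conference on Machine Learning (2021)
15. Bravo, M., Cominetti, R.: Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. **227**, 163–188 (2018)
16. Yu, H., Zhu, Q., Weng, Z.: Phase-type representations for strong stability preserving Runge–Kutta methods. arXiv:2610.37425 (2026)
17. O'Cinneide, C.A.: Characterization of phase-type distributions. Stoch. Models **6**, 1–57 (1990)
18. Spijker, M.N.: Contractivity in the numerical solution of initial value problems. Numer. Math. **42**, 271–290 (1983)
19. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2024)
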